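\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Span Equality for Multiclass Universum SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the span equality of Dhar, Ramakrishnan, Cherkassky and Shah for multiclass universum SVM (MU-SVM) using one directional derivative and Pythagoras' theorem. The proof covers singular kernels and both types of support vectors, and does not need their assumption of two active dual variables. Their notation has two readings. We prove the theorem in the entry-wise reading on which their own proof relies, and show by exact examples that the sample-wise reading is false for three classes.
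\end{abstract}

\section{Introduction}

Support vector machines are often tuned by estimating the leave-one-out (l.o.o.) error, whose direct evaluation takes one training run per sample. For two classes, Vapnik and Chapelle \cite{vc} showed that retraining is unnecessary if the support vectors keep their categories: the change in the output at the deleted sample is given by a least-squares quantity, its \emph{span}. The main theorem of Dhar et al.\ \cite[Theorem 1]{drcs} is a multiclass version of this equality, for the Crammer--Singer machine \cite{cs} with universum samples. Span bounds for MU-SVM are developed further in \cite{dcs18,dcs19}, and the binary equality is extended to weighted SVM in \cite{sdd}.

The derivations known to us take one of two routes. The first \emph{compares objective values} \cite{vc,drcs}. In \cite{drcs} this means building a feasible perturbation of each of two dual solutions, expanding the objective around both, and equating the expansions. Two opposite inequalities then identify the result with the value of a constrained quadratic program, whose inequality constraints are finally discarded. The second route, used for binary machines, \emph{solves the linear equations} that keep the optimality conditions valid when a sample is removed \cite{ow,cp}. It needs a nonsingular system, and a separate computation expresses the span through the same inverse matrix \cite{cvbm}; see \cite[Section 3.1]{gs}. We borrow from the second route the idea of subtracting the optimality conditions, but never solve the resulting equations. They already say that the change in the dual solution is the minimizer in the definition of the span. Geometric views of sample deletion also appear in \cite{cp,ash,wzmlm}, and the orthogonality criterion for least squares is classical.

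This note makes three contributions: 1) a proof of the span equality in a few lines, with no comparison of objective values and no matrix inverse; 2) a formula for all the l.o.o.\ class scores, and the error bound it implies; and 3) counterexamples showing that \cite[Theorem 1]{drcs} is false if its span or its stability assumption is taken to refer only to whole samples, as its main text suggests. The proof in 1) does not depend on 2) or 3).

Section \ref{sec:svm} fixes notation. Section \ref{sec:mu} states the theorem and its consequences for model selection, Section \ref{sec:res} treats the sample-wise reading, and Section \ref{sec:conc} concludes. The whole proof of the theorem is Appendix \ref{app:main}.

\section{Multiclass SVM}\label{sec:svm}

Let $(x_i,y_i)_{i=1}^N$ be samples with labels in $\{1,\dots,L\}$, and let $K$ be a positive semidefinite kernel. For matrices $\beta,\gamma\in\mathbb R^{N\times L}$ with rows $\beta_i,\gamma_i\in\mathbb R^L$, put
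\begin{equation}\label{eq:form}
f_\beta(x)=\sum_i K(x_i,x)\,\beta_i,\qquad
\ip\beta\gamma=\sum_{i,j}K(x_i,x_j)\,\beta_i^\top\gamma_j=\sum_i\beta_i^\top f_\gamma(x_i).
\end{equation}
This bilinear form is symmetric, and $\|\beta\|^2:=\ip\beta\beta\ge0$. Let $\delta_{il}$ be $1$ if $l=y_i$ and $0$ otherwise. Given costs $C_i>0$ and margins $e_{il}$, the Crammer--Singer dual is
\begin{equation}\label{eq:dual}
\max_\alpha\; W(\alpha)=-\tfrac12\|\alpha\|^2-\sum_{i,l}e_{il}\alpha_{il}
\qquad\text{s.t.}\qquad \sum_l\alpha_{il}=0,\quad \alpha_{il}\le C_i\delta_{il}.
\end{equation}
From now on $\alpha$ is a maximizer and $f=f_\alpha$. The machine assigns $x$ to a class $l$ with the largest score $f_l(x)$.

\section{Multiclass Universum SVM}\label{sec:mu}

\subsection{Formulation}

MU-SVM has $n$ training samples, indexed by $\mathcal T$, and $m\ge0$ universum samples, which belong to none of the classes. Each universum sample is entered $L$ times, once with each label, so $N=n+mL$. The dual \cite[eq.\ (5)]{drcs} is then \eqref{eq:dual}, with $C_i=C$ and $e_{il}=1-\delta_{il}$ on training rows, and $C_i=C^*$ and $e_{il}=-\Delta(1-\delta_{il})$ on universum rows.

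Deleting sample $t$ adds the constraint that row $t$ is zero. Let $\alpha^t$ be a maximizer of this restricted problem, and let $f^t=f_{\alpha^t}$. The error $R_{\rm l.o.o.}$ is the fraction of $t\in\mathcal T$ for which $f^t$ misclassifies $x_t$.

\subsection{The Span Equality}

\begin{definition}[Support vectors and free entries]
The support vectors of \emph{Type 1} and \emph{Type 2} are $SV_1=\{i:0<\alpha_{iy_i}<C_i\}$ and $SV_2=\{i:\alpha_{iy_i}=C_i\}$. All other rows of $\alpha$ are zero. An entry $(i,l)$ is \emph{free} in $\alpha$ if $\alpha_{il}<C_i\delta_{il}$, and likewise for $\alpha^t$.
\end{definition}

\begin{definition}[Span]
Given a set $F$ of entries outside row $t$, the span $S_t$ is defined by
\begin{equation}\label{eq:span}
S_t^2=\min\Big\{\|\beta\|^2\;:\;\beta_t=\alpha_t,\quad \sum_l\beta_{il}=0\ \text{ for all } i,\quad \beta_{il}=0\ \text{ if } i\ne t,\ (i,l)\notin F\Big\}.
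\end{equation}
\end{definition}

The two choices of interest are $F_{\rm all}$, the set of all free entries of $\alpha$ outside row $t$, and its subset $F_1$ of entries in Type 1 rows. The theorem covers both.

\begin{assumption}[Stability]\label{as:1}
The entries in $F$ are free in both $\alpha$ and $\alpha^t$, and the two solutions agree on all other entries outside row $t$.
\end{assumption}

For $F=F_{\rm all}$ this says just that the same entries outside row $t$ are free before and after the deletion. For $F=F_1$ it says that the remaining Type 1 support vectors keep their type and the positions of their nonzero entries, while the rows not of Type 1 stay fixed.

These are the span and the assumption with which the proof in \cite{drcs} works. Its appendix lists the free entries in two sets $A_1,A_2$ and writes $SV_1=A_1\cup A_2$, so that one symbol denotes both samples and entries. The span in \cite[eq.\ (15)]{drcs} is restricted entry by entry. The hypothesis that support vectors are unchanged is used, just before \cite[eq.\ (14)]{drcs}, to assert that $\alpha-\alpha^t$ obeys the entry-wise restrictions of both solutions. Section \ref{sec:res} shows that neither notion can be replaced by its sample-wise counterpart.

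The second hypothesis of \cite{drcs} is needed in the theorem only to recover the original notation.

\begin{assumption}[Two active entries]\label{as:2}
For each $i\in SV_1$ there is a class $k_i\ne y_i$ such that $\alpha_i=\alpha_{iy_i}g_i$, where $g_i\in\mathbb R^L$ has $1$ in position $y_i$, $-1$ in position $k_i$, and zeros elsewhere.
\end{assumption}

\begin{theorem}\label{th:main}
For any sample $t$ satisfying Assumption \ref{as:1}, the minimum in \eqref{eq:span} is attained at $\beta=\alpha-\alpha^t$, and
\begin{equation}\label{eq:main}
S_t^2=\alpha_t^\top\big(f(x_t)-f^t(x_t)\big).
\end{equation}
In particular, if $t\in SV_1$ and Assumption \ref{as:2} holds, we obtain the equality of \cite[Theorem 1]{drcs}:
\[
S_t^2=\alpha_t^\top\sum_iK(x_i,x_t)\,\alpha_i\;-\;\alpha_{ty_t}\,g_t^\top\sum_iK(x_i,x_t)\,\alpha^t_i .
\]
\end{theorem}
\noindent\textbf{Proof.} In Appendix \ref{app:main}.

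\medskip
The program \cite[eq.\ (15)]{drcs} also imposes the inequalities $\alpha_{il}-\beta_{il}\le C_i\delta_{il}$. Our minimizer satisfies them because $\alpha^t$ is feasible, so the theorem holds with or without them.

\subsection{Model Selection}

The orthogonality relation that proves the theorem also determines every l.o.o.\ score at $x_t$. Under Assumption \ref{as:2}, define the matrix $Q$ by $Q_{ij}=K(x_i,x_j)\,g_i^\top g_j$ for $i,j\in SV_1$.

\begin{corollary}\label{co:1}
Let $t\in SV_1$. Suppose that Assumptions \ref{as:1} and \ref{as:2} hold with $F=F_1$, and that $Q$ is nonsingular. Then
\[
S_t^2=\frac{\alpha_{ty_t}^2}{(Q^{-1})_{tt}},\qquad
f^t(x_t)=z_t:=f(x_t)-\frac{\alpha_{ty_t}}{(Q^{-1})_{tt}}\sum_{i\in SV_1}(Q^{-1})_{it}\,K(x_i,x_t)\,g_i .
\]
\end{corollary}
\noindent\textbf{Proof.} In Appendix \ref{app:c1}.

\medskip
As in the binary case \cite{ow,cvbm}, a single inversion, here of order $|SV_1|$, serves for all $t$.

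\begin{corollary}\label{co:2}
If the hypotheses of Corollary \ref{co:1} hold for every $t\in SV_1\cap\mathcal T$, then
\[
R_{\rm l.o.o.}\le\frac1n\Big(\big|\{t\in SV_1\cap\mathcal T: z_{tl}\ge z_{ty_t}\text{ for some }l\ne y_t\}\big|+|SV_2\cap\mathcal T|\Big).
\]
\end{corollary}
\noindent\textbf{Proof.} In Appendix \ref{app:c2}.

\medskip
By \eqref{eq:main}, the comparison with $l=k_t$ is equivalent to $S_t^2\ge\alpha_t^\top f(x_t)$, which is the form of the test in \cite[Corollary 2]{drcs}. We compare with every class, since \eqref{eq:main} alone says nothing about the others.

\section{Results for the Sample-wise Reading}\label{sec:res}

\subsection{The Span}

If $SV_1$ is read as a set of samples in the definition of the span, one obtains, for $t\in SV_1$,
\[
\widetilde S_t^2=\min\Big\{\|\beta\|^2:\ \beta_t=\alpha_t,\quad \sum_l\beta_{il}=0\text{ for all }i,\quad \beta_i=0\text{ for }i\notin SV_1\Big\}.
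\]
This is the literal meaning of the statement of \cite[Theorem 1]{drcs}, and it is the quantity treated in \cite[Corollary 1]{drcs}. For $L=2$ both entries of a Type 1 row are free and all other rows are determined by their category. Then $\widetilde S_t=S_t$ for $F=F_1$, and Assumption \ref{as:1} says only that the categories are unchanged, so Theorem \ref{th:main} gives the literal statement. For general $L$ we have the following.

\begin{proposition}\label{pr:1}
Let $t\in SV_1$ and let Assumption \ref{as:1} hold with $F=F_1$. Then $\widetilde S_t^2\le\alpha_t^\top(f(x_t)-f^t(x_t))$, with equality if and only if $f(x_i)=f^t(x_i)$ for all $i\in SV_1\setminus\{t\}$.
\end{proposition}
\noindent\textbf{Proof.} In Appendix \ref{app:p1}.

\medskip
The inequality can be strict, by enough to invalidate the error bound.

\begin{example}\label{ex:1}
Take $L=3$, $C=1$, $m=0$ and the linear kernel. The samples are the six permutations of $(3,4,7)$, each labelled by the position of its $3$. All six are of Type 1, and Assumptions \ref{as:1} and \ref{as:2} hold for every $t$ with $F=F_1=F_{\rm all}$. For every $t$,
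\[
\widetilde S_t^2=0,\qquad \alpha_t^\top\big(f(x_t)-f^t(x_t)\big)=\tfrac{98}{261},\qquad \alpha_t^\top f(x_t)=\tfrac13 .
\]
No sample satisfies $\widetilde S_t^2\ge\alpha_t^\top f(x_t)$, so the bound of \cite[Corollary 2]{drcs}, evaluated with $\widetilde S_t$, is $0$. Nevertheless $R_{\rm l.o.o.}=1$. Both failures persist with a nonsingular kernel matrix, and with a universum sample (Appendix \ref{app:e1}).
\end{example}

\subsection{The Stability Assumption}

It is also not enough to assume that each sample keeps its type.

\begin{example}\label{ex:2}
Take $L=3$, $C=\frac12$, $m=0$ and the linear kernel on $\mathbb R$, with $(x_1,y_1)=(2,1)$ and $(x_2,y_2)=(-1,2)$. Then $SV_1=\{1\}$, $SV_2=\{2\}$, Assumption \ref{as:2} holds, and each sample keeps its type when the other is deleted. For $t=1$, both $\widetilde S_t^2$ and $S_t^2$ (with $F_1$ or $F_{\rm all}$) equal $\frac12$, whereas the right side of \eqref{eq:main} is $\frac14$ (Appendix \ref{app:e2}).
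\end{example}

\section{Conclusions}\label{sec:conc}

The span equality for MU-SVM comes from one fact: the change in the dual solution is orthogonal to every direction along which both solutions can move both ways. The margins $e_{il}$ cancel, so universum samples need no separate treatment. With more than two classes these directions must be specified entry by entry. Our examples concern the exact validity of the sample-wise formulas, and do not bear on their empirical usefulness as reported in \cite{drcs}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Let $V$ be the space of matrices that have zero row sums and vanish outside $F$. Let $a$ be the matrix with $\alpha_t$ in row $t$ and zeros elsewhere. The minimum in \eqref{eq:span} is taken over $a+V$, and by Assumption \ref{as:1} this set contains $d=\alpha-\alpha^t$.

Take $v\in V$. Since the entries in $F$ are free in both solutions, $\alpha+\varepsilon v$ and $\alpha^t+\varepsilon v$ are feasible for their respective problems for all small $\varepsilon$ of either sign. So the derivative of $W$ along $v$ vanishes at both maximizers:
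\begin{equation}\label{eq:orth}
\ip v\alpha=-\sum_{i,l}e_{il}v_{il}=\ip v{\alpha^t},\qquad\text{and hence}\qquad \ip vd=0 .
\end{equation}
Thus $\|d+v\|^2=\|d\|^2+\|v\|^2\ge\|d\|^2$, and $d$ attains the minimum over $d+V=a+V$. Taking $v=d-a$ in \eqref{eq:orth} and using \eqref{eq:form},
\[
S_t^2=\ip dd=\ip ad=\alpha_t^\top\big(f(x_t)-f^t(x_t)\big).\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{co:1}}\label{app:c1}

By the assumptions, $d_i=\lambda_ig_i$ for $i\in SV_1$, with $\lambda_t=\alpha_{ty_t}$, and the other rows of $d$ vanish. For $i\in SV_1\setminus\{t\}$, apply \eqref{eq:orth} to the matrix whose only nonzero row is $v_i=g_i$. This gives $(Q\lambda)_i=0$. Hence $\lambda_i=c\,(Q^{-1})_{it}$ for all $i\in SV_1$, where $c=(Q\lambda)_t$. Setting $i=t$ shows that $c=\alpha_{ty_t}/(Q^{-1})_{tt}$. The two formulas now follow from $S_t^2=\lambda^\top Q\lambda=c\lambda_t$ and $f^t=f-f_d$. \qed

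\subsection{Proof of Corollary \ref{co:2}}\label{app:c2}

We use two standard facts about \eqref{eq:dual}. They also apply to the problem with a sample deleted.
\begin{itemize}
\item[(i)] \emph{A feasible $\alpha$ is optimal if and only if, in each row $i$, every free entry $l$ maximizes $f_l(x_i)+e_{il}$ over the classes.} Indeed, $W$ is concave with $\partial W/\partial\alpha_{il}=-f_l(x_i)-e_{il}$, and the feasible directions are generated by raising a free entry while lowering another entry of its row.
\item[(ii)] \emph{All maximizers give the same scores.} For maximizers $\alpha,\alpha'$, the value of $W$ at the midpoint is $W(\alpha)+\frac18\|\alpha-\alpha'\|^2$. So $\|\alpha-\alpha'\|=0$, and $f_\alpha=f_{\alpha'}$ by Cauchy--Schwarz.
\end{itemize}
If $t\in\mathcal T$ is not a support vector, then $\alpha$ also solves the l.o.o.\ problem, so $f^t=f$ by (ii). The entry $(t,y_t)$ is free, so (i) gives $f_{y_t}(x_t)\ge f_l(x_t)+1$ for $l\ne y_t$, and there is no error. If $t\in SV_1\cap\mathcal T$, then $f^t(x_t)=z_t$, so an error requires $z_{tl}\ge z_{ty_t}$ for some $l\ne y_t$. Each $t\in SV_2\cap\mathcal T$ contributes at most one error. \qed

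\subsection{Proof of Proposition \ref{pr:1}}\label{app:p1}

Let $\widetilde V\supseteq V$ consist of the matrices with zero row sums supported on the rows in $SV_1\setminus\{t\}$. Then $\widetilde S_t^2=\min_{v\in\widetilde V}\|d+v\|^2\le\|d\|^2$, and $\|d\|^2$ is the right side of \eqref{eq:main}. Equality holds exactly when $\ip vd=0$ for all $v\in\widetilde V$. By \eqref{eq:form}, this means that for each $i\in SV_1\setminus\{t\}$ the vector $f_d(x_i)$ is orthogonal to every vector with coordinate sum zero. Since $f_d(x_i)$ itself has coordinate sum zero, this is equivalent to $f_d(x_i)=0$. \qed

\section{Additional Results}

For the linear kernel, $f_l(x)=w_l^\top x$ with $w_l=\sum_i\alpha_{il}x_i$. Facts (i) and (ii) refer to Appendix \ref{app:c2}.

\subsection{Verification of Example \ref{ex:1}}\label{app:e1}

Let $x_{yk}$ be the sample with $3$ in position $y$, $4$ in position $k$, and $7$ in the remaining position $r$. Let $g_{yk}$ have $1$, $-1$, $0$ in these positions. By (i), rows $c_{yk}g_{yk}$ with $0<c_{yk}<1$ are optimal provided that
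\begin{equation}\label{eq:check}
f_y(x_{yk})-f_k(x_{yk})=1,\qquad f_y(x_{yk})-f_r(x_{yk})>1
\end{equation}
for each sample present.

\emph{Full solution.} Taking all $c_{yk}=\frac13$ gives $w_1=\frac13(-2,1,1)$, $w_2=\frac13(1,-2,1)$ and $w_3=\frac13(1,1,-2)$. The two differences in \eqref{eq:check} are $1$ and $4$, so this is optimal.

\emph{L.o.o.\ solution.} Permuting coordinates and classes together acts transitively on the samples, so it suffices to delete $x_{12}$. The coefficients in the table below give
\[
w^t_1=\tfrac1{261}(-104,17,101),\quad w^t_2=\tfrac1{261}(10,-97,122),\quad w^t_3=\tfrac1{261}(94,80,-223).
\]
\begin{center}
\begin{tabular}{|c|c||c|c|c|}\hline
$yk$ & $x_{yk}$ & $522\,c_{yk}$ & $87(f^t_y-f^t_k)$ & $87(f^t_y-f^t_r)$\\\hline
12 & $(3,4,7)$ & deleted & $-11$ & 474\\
21 & $(4,3,7)$ & 5 & 87 & 516\\
13 & $(3,7,4)$ & 216 & 87 & 124\\
31 & $(4,7,3)$ & 209 & 87 & 180\\
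23 & $(7,3,4)$ & 209 & 87 & 180\\
32 & $(7,4,3)$ & 209 & 87 & 222\\\hline
\end{tabular}
\end{center}
The last five lines verify \eqref{eq:check}, and show that the free entries are unchanged. The first line shows that $x_{12}$ is assigned to class 2, so $R_{\rm l.o.o.}=1$ by symmetry. It also shows that the right side of \eqref{eq:main} is $\frac13(1+\frac{11}{87})=\frac{98}{261}$.

\emph{Sample-wise span.} We have $x_{12}+x_{23}+x_{31}=x_{21}+x_{32}+x_{13}$. Put $\beta_i=\alpha_t$ for the three samples on the left and $\beta_i=-\alpha_t$ for those on the right. Then $\|\beta\|=0$, so $\widetilde S_t=0$.

\emph{Uniqueness.} Suppose that rows $c_{yk}g_{yk}$, with arbitrary real $c_{yk}$, give $w_1=w_2=w_3=0$. Then the vectors $u_{yk}=c_{yk}x_{yk}-c_{ky}x_{ky}$ satisfy $u_{12}=u_{23}=u_{31}$. This common vector is orthogonal to $(1,1,-1)$, $(-1,1,1)$ and $(1,-1,1)$, so it is zero, and hence all $c_{yk}$ vanish. Thus $Q$ is positive definite. By (i), (ii) and the strict inequalities in \eqref{eq:check}, every maximizer has rows of the form $c_{yk}g_{yk}$ and the same $w_l$. So both solutions are unique.

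\emph{Robustness.} Add $\varepsilon I$ to the kernel matrix. The equalities in \eqref{eq:check} form a linear system whose matrix is $Q+2\varepsilon I$ or a principal submatrix of it, so their solutions are continuous at $\varepsilon=0$. All strict inequalities above therefore survive for small $\varepsilon>0$, while the same choice of $\beta$ gives $\widetilde S_t^2\le6\varepsilon\,\alpha_t^\top\alpha_t\to0$. Finally, one may add a universum sample orthogonal to all training samples in feature space, with $\Delta>0$. Zero rows for its copies satisfy (i), so nothing changes.

\subsection{Verification of Example \ref{ex:2}}\label{app:e2}

Take $\alpha_1=\frac14(1,0,-1)$ and $\alpha_2=\frac12(0,1,-1)$, so that $f(x)=\frac x2(1,-1,0)$. The vectors $(f_l(x_i)+e_{il})_l$ are $(1,0,1)$ and $(\frac12,\frac12,1)$, so $\alpha$ is optimal by (i). Again by (i), deleting sample 2 leaves the Type 1 solution $\frac1{12}(2,-1,-1)$, and deleting sample 1 leaves the Type 2 solution $\frac14(-1,2,-1)$.

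For $t=1$ we get $f(x_1)=(1,-1,0)$ and $f^t(x_1)=(\frac12,-1,\frac12)$, so the right side of \eqref{eq:main} is $\frac14$. Row 2 of $\alpha$ is of Type 2 and has just one free entry. Each of the three definitions of the span therefore forces $\beta_2=0$, and gives the value $K(x_1,x_1)\,\alpha_1^\top\alpha_1=\frac12$.

\end{document}
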